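# Minimax Rates for Straight-Through Training on Convex Quadratic Losses and Their Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Straight-through gradient estimators are designed using proxies for bias and variance, and it has been unclear what these proxies imply for optimization. We answer this for the minimum variance estimators of Hooper and Shekhovtsov (2026). Consider a variable with $K$ states, embedded with unit diameter in any dimension. Suppose that each loss has a gradient within $\delta$ of that of a 1-Lipschitz convex quadratic with Hessian trace at most $\kappa$. After $T$ backward passes, mirror descent with an explicit temperature schedule has expected average loss within
$$O\big(\sqrt{(1+\kappa)\log K/T}+\delta+\kappa^{1/3}\delta^{2/3}\big)$$
of the best state. We prove lower bounds, in the worst case over embeddings, for all algorithms that observe loss values and gradients at discrete states. The first term is optimal up to a constant when $\log^6T\le K\le T$ and $1\le\kappa\le\sqrt K$. The remaining terms, capped at one, are optimal up to a factor $O(\log^{1/3}T)$ when $K\ge4T$. In contrast, mirror descent with ZGR can need order $K/\log K$ passes for every constant step size, and with plain straight-through it can fail to converge to the optimum. The main tool is a variance bound that is independent of the dimension, the number of states and their probabilities.

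## 1 INTRODUCTION

The exact gradient of an expected loss over $K$ discrete states takes $K$ evaluations of the loss. Straight-through (ST) estimators replace them with one backward pass at one sampled state. The saving is large for codebooks and vocabularies, provided that the number of training steps does not grow in return.

Hooper and Shekhovtsov (2026) put the design of such estimators on a common footing. They defined the class of generalized straight-through (GST) estimators and found in it a family, MVE($\tau$), that optimally trades a proxy variance against a proxy bias. They also pointed out that such a trade-off can mislead, since the zero estimator has no variance, and they asked which trade-off matters for optimization. A second question lies behind theirs. The best GST estimator might still be far worse than a method that uses loss values, remembers past gradients, or chooses its own samples.

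In this work, we answer both questions for losses close to convex quadratics. We first show that MVE($\tau$) corrects the bias of ST at a variance cost that stays bounded for every embedding of bounded diameter, every distribution and every temperature. We then show that its remaining bias on convex quadratics has a sign that helps optimization. Together these facts give global convergence in a number of passes logarithmic in $K$, down to an error floor set by the non-quadratic part of the loss. Finally, we prove lower bounds showing that, in the ranges stated above, no method querying discrete states does substantially better. Table 1 summarizes the exactly quadratic case.

Table 1: Worst-case error after $T$ passes for unit-diameter embeddings and 1-Lipschitz convex quadratics with Hessian trace at most one. MD is mirror descent and $c>0$ is a universal constant.

| Method | Error | Result |
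|---|---|---|
| Any, using values at states | $\ge1/3$ for $T\le K/2$ | Proposition 4 |
| MD with ST | $\ge1/12$ for all $T$ | Proposition 4 |
| MD with ZGR, constant step | $\ge1/10$ for $T\le K/(200\log K)$, $K$ odd | Proposition 4 |
| MD with MVE($\tau_t$) | $\le10\sqrt{\log K/T}$ | Theorem 2 |
| Any, using values and gradients at states | $\ge c\sqrt{\log K/T}$ for $\log^6T\le K\le T$, $T$ large | Theorem 3 |

## 2 BACKGROUND AND RELATED WORK

Let $x\in\mathcal X$, $|\mathcal X|=K\ge2$, have positive probabilities $\pi_x(\eta)$ and an embedding $\phi(x)\in\mathbb R^d$. We write $\mathcal L(x)$ for $\mathcal L(\phi(x))$, $J_\eta$ for the gradient of $\mathbb E[\mathcal L(x)]$, and $J^\pi_\eta$ for the Jacobian of $\pi$. Define
$$\bar\phi=\mathbb E[\phi(x)],\qquad z_x=\phi(x)-\bar\phi,\qquad V=\mathbb E[z_xz_x^\top].$$
In expectations, $x$ and $y$ are independent with law $\pi$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. *All embeddings have diameter at most one.* Hence $\|z_x\|\le1$ and $V\preceq I/4$.

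**GST Estimators** An estimator in this class computes $g=\nabla\mathcal L(\phi(x))$ at one sample and returns $g^\top S(x)J^\pi_\eta$, where column $y$ of $S(x)$ has mean $\phi(y)$. We call $\hat\ell=S(x)^\top g\in\mathbb R^K$ the *surrogate loss*. It matters only up to an additive constant, because $\mathbf 1^\top J^\pi_\eta=0$. For ST and ZGR (Shekhovtsov, 2023),
$$\hat\ell^{\rm ST}(y)=\langle g,z_y\rangle,\qquad \hat\ell^{\rm ZGR}(y)=\tfrac12\langle g,z_y\rangle\big(1+[\![y{=}x]\!]/\pi_x\big).\tag{1}$$
For softmax models, ZGR equals ReinMax (Liu et al., 2023) at unit temperature.

**Minimum Variance Estimators** Under the total variance criterion of Hooper and Shekhovtsov (2026, Appendix C), column $y$ of MVE($\tau$) minimizes
$$\mathbb E_x\|S_y(x)\|^2+\tfrac\tau2\big\|\phi(y)\phi(y)^\top-\mathbb E_x[\phi(x)S_y(x)^\top+S_y(x)\phi(x)^\top]\big\|_F^2\tag{2}$$
subject to $\mathbb E_x[S_y(x)]=\phi(y)$. They give closed forms for 1D and one-hot embeddings, and reduce the case $\tau=\infty$ to a Lyapunov equation. Its Gaussian counterpart appears in Jankowiak and Obermeyer (2018).

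He and Wu (2026) extend the least-norm principle to higher polynomial degrees, bound the bias on smooth losses, and compute the excess variance of ReinMax for Poisson variables. Wang and Bui (2026) reduce the variance of ReinMax by Rao-Blackwellization and control variates. These analyses concern a single gradient estimate. Convergence of plain ST has been studied for particular networks (e.g., Yin et al., 2019). We know of no earlier optimality result for a straight-through estimator among all algorithms with the same feedback.

**Online Learning** Mirror descent is a natural optimizer for ST (Shekhovtsov and Yanush, 2021), and we use its standard analysis with estimated losses (Auer et al., 2002). The benefit of a downward bias tied to the step size is known in bandits as implicit exploration (Kocák et al., 2014; Neu, 2015). Chatterji et al. (2019) study quadratic losses when either the whole loss or a single value is observed. A backward pass lies between these two kinds of feedback.

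## 3 DIMENSION-FREE BIAS AND VARIANCE

We start from a formula for MVE($\tau$) that covers all embeddings.

**Proposition 1.** *Up to an additive constant, the surrogate loss of MVE($\tau$) is*
$$\hat\ell(y)=\langle g,s(x,y)\rangle,\qquad s(x,y)=z_y+\tau B_yz_x,\tag{3}$$
*where $B_y$ is the unique solution of*
$$B_y+\tau(VB_y+B_yV)=z_yz_y^\top.\tag{4}$$

Proofs for this section are in Appendix A. The first term of $s$ is ST and the second is a curvature correction. For large $\tau$ the correction divides by eigenvalues of $V$, which may be arbitrarily small. Its mean square is nevertheless bounded.

**Theorem 1** (Dimension-Free Variance)**.** *For every embedding of diameter at most one, every $\pi$, every $\tau\ge0$ and every $a\in\mathbb R^d$,*
$$\mathbb E_{x,y}\langle a,\tau B_yz_x\rangle^2\le\frac{\|a\|^2}{\sqrt{12}}.\tag{5}$$
*Consequently, $\mathbb E_{x,y}[s(x,y)s(x,y)^\top]\preceq\frac9{16}I$.*

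For comparison, ZGR on a linear loss with slope $a$ has $\mathbb E_{x,y}[\hat\ell(y)^2]\ge\frac14\sum_x\langle a,z_x\rangle^2$ by (1). This is at least $K/48$ for unit slope and the uniform grid on $[0,1]$. The contrast agrees with the integer-latent experiments of Hooper and Shekhovtsov (2026, Table 2), where ZGR degrades at large $K$ and MVE does not.

To go beyond linear losses, we measure the distance to a quadratic.

**Definition 1** (*Loss Class*)**.** *For $0\le\delta\le1$, a loss is $\delta$-quadratic if $\mathcal L=q+r$, where $q$ is a quadratic with Hessian $H$, $r$ is differentiable, and $\|\nabla q\|\le1$, $\|\nabla r\|\le\delta$ on the convex hull of $\phi(\mathcal X)$. It belongs to $\mathcal F(\kappa,\delta)$ if in addition $H\succeq0$ and $\operatorname{tr}H\le\kappa$.*

The unit bounds fix the scale of the loss and the embedding. A 1-Lipschitz squared error $\frac12\|W\phi-v\|^2$ has $\kappa=\|W\|_F^2$ and $\delta=0$. For a loss with a $\rho$-Lipschitz Hessian, the second-order Taylor remainder satisfies $\|\nabla r\|\le\rho/2$.

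**Corollary 1** (Arbitrary Models)**.** *Let $\pi(\eta)$ be any differentiable model with Fisher information $F=\mathbb E[\nabla\log\pi_x\nabla\log\pi_x^\top]$. For a $\delta$-quadratic loss, convex or not, MVE($\tau$) with $\tau>0$ satisfies*
$$\big(\mathbb E\|\hat J_\eta\|^2\big)^{1/2}\le\|F\|^{1/2}\Big(\tfrac34(1+\|H\|_F)+\delta\sqrt{1+\tau/8}\Big),$$
$$\|\mathbb E\hat J_\eta-J_\eta\|\le\|F\|^{1/2}\Big(\frac{\|H\|_F}{\sqrt{32\tau}}+\tfrac32\delta\Big).$$

Thus the model enters only through the largest eigenvalue of its Fisher information. At $\tau=\|H\|_F^2/\delta^2$, the bias is at most $2\delta\|F\|^{1/2}$ and the second moment is at most $4(1+\|H\|_F)^2\|F\|$.

Equation (4) also removes the $O(K^3)$ cost of the one-hot estimator, because the low-rank iteration of Li and White (2002) applies to it.

**Proposition 2** (Computation)**.** *For $0<\varepsilon<1$, all entries of (3) can be computed to accuracy $\varepsilon\|g\|$ using $O\big(\log(2+\tau)\log\frac{2+\tau}\varepsilon\big)$ linear solves with shifts of $\tau V$. For a scaled one-hot embedding, each solve and the accompanying update take $O(K)$ operations.*

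## 4 OPTIMAL ESTIMATORS FOR OPTIMIZATION

In round $t$ we draw $x_t\sim\pi_t$, make one backward pass through a loss $\mathcal L_t$, and form a surrogate $\hat\ell_t$. We use entropic mirror descent with nonincreasing step sizes $\alpha_t>0$:
$$\pi_t=\operatorname{softmax}\Big(-\alpha_t\sum_{i<t}\hat\ell_i\Big).\tag{6}$$
The loss and the embedding may change with $t$. They may depend on earlier rounds and on outside randomness, but not on $x_t$. This covers mini-batches and jointly trained decoders and codebooks. The error is measured against the best state:
$$\mathrm{Err}_T=\max_y\frac1T\sum_{t=1}^T\mathbb E[\mathcal L_t(x_t)-\mathcal L_t(y)].$$
For i.i.d. losses, it is the expected excess loss of a uniformly chosen $x_t$ over the global minimum.

### 4.1 The Relevant Trade-off

Let $b(y)=\mathbb E_x[\hat\ell(y)]-\mathcal L(y)$. We consider the *one-sided bias* and the *weighted second moment*
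$$\mathbb B=\max_yb(y)-\mathbb E_y[b(y)],\qquad\mathbb M=\mathbb E_{x,y}[\hat\ell(y)^2].$$
The criterion $\mathbb B$ charges fully for overestimating the loss of any state, but only on average for underestimating it. The zero estimator gains nothing, since its $\mathbb B$ is the entire optimality gap. The usual exponential weights argument gives the following.

**Proposition 3.** *For any estimator with $\alpha_t\hat\ell_t\ge-1$,*
$$\mathrm{Err}_T\le\frac{\log K}{\alpha_TT}+\frac1T\sum_{t=1}^T\mathbb E[\mathbb B_t+\alpha_t\mathbb M_t].$$

The quantity to minimize is therefore $\mathbb B+\alpha\mathbb M$, with the step size setting the price of variance.

### 4.2 Temperature Schedule

On a quadratic loss, MVE($\tau$) has $b(y)=\text{const}-\frac12\operatorname{tr}(HB_y)$, and $B_y\succeq0$ (Lemma A.1). For convex quadratics, it can therefore only underestimate the loss, and the average underestimate is at most $\kappa/(4\tau)$. The residual $r$ contributes a bias that may grow as $\delta\sqrt\tau$. Balancing these terms gives our main upper bound.

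**Theorem 2** (Global Convergence)**.** *Let all $\mathcal L_t\in\mathcal F(\kappa,\delta)$. Run (6) with MVE($\tau_t$), where*
$$\alpha_t=\min\Big\{\frac12,\sqrt{\frac{\log K}{12(1+\kappa)t}}\Big\},\qquad\tau_t=\min\Big\{\frac1{2\alpha_t}-1,\Big(\frac\kappa\delta\Big)^{2/3}\Big\},$$
*and the last entry is $+\infty$ if $\delta=0$. Then, for all embeddings of diameter at most one and all $T$,*
$$\mathrm{Err}_T\le7\sqrt{\frac{(1+\kappa)\log K}T}+3\delta+2\kappa^{1/3}\delta^{2/3}.\tag{7}$$

Proposition 3 and Theorem 2 are proved in Appendix B. The temperature rises with the inverse step size and stops at a level set by the non-quadratic part of the loss. This is the direction of annealing that Hooper and Shekhovtsov (2026) found by greedy search.

**Several Variables** Suppose that several variables are sampled independently, and that the loss lies in $\mathcal F(\kappa,\delta)$ as a function of each one when the others are fixed. The other samples then count as outside randomness. One joint backward pass per round gives (7) for every variable, relative to its best fixed state.

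**Indefinite Hessians** Suppose that $\mathcal L$ is $\delta$-quadratic with $\|H\|\le1$, and let $h(\phi)=\frac12\|\phi-\bar\phi\|^2$. Then $(\mathcal L+h)/2\in\mathcal F(d,\delta)$. Apply MVE to this loss and subtract the known vector $h/2$. The result is a surrogate for $\mathcal L/2$ with the same $\mathbb B$, second moment at most $2\mathbb M+\frac18$, and magnitude at most $2(1+\tau)$. The proof of Theorem 2 then gives (7) with $\kappa=d$ and larger constants.

### 4.3 Lower Bounds

We now drop the GST axioms. A *learner* knows a fixed embedding and queries $T$ states adaptively, with unlimited memory and computation. At query $t$ it observes the value and gradient of $\mathcal L_t$, where the losses are i.i.d. It then outputs a state.

Let $\mathcal E^*$ be the minimax expected excess loss of the output, over learners and distributions on $\mathcal F(\kappa,\delta)$, for the worst embedding of at most $K$ states. Theorem 2 bounds $\mathcal E^*$ by the right side of (7).

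**Theorem 3** (Minimax Optimality)**.** *There are universal constants $c>0$ and $T_0$ such that the following hold for $T\ge T_0$.*

*(a) $\mathcal E^*\ge c/\sqrt T$. This holds for every embedding of diameter one, even if each $\mathcal L_t$ is revealed completely.*

*(b) If $N=\min\{K,T\}\ge\log^6T$ and $1\le\kappa\le\sqrt N$, then $\mathcal E^*\ge c\sqrt{\kappa\log N/T}$.*

*(c) If $K\ge4T$, then $\mathcal E^*\ge c\delta+c\min\{1,(\kappa\delta^2/\log T)^{1/3}\}$, even for deterministic losses.*

The proof is in Appendix C. By (a), for $\delta=0$ and bounded $\kappa$, one backward pass per round is within a factor $O(\sqrt{\log K})$ of evaluating all $K$ states per round, on every embedding. By (b),
$$\mathcal E^*=\Theta\big(\sqrt{\kappa\log K/T}\big)\qquad\text{for }\ \delta=0,\quad\log^6T\le K\le T,\quad1\le\kappa\le\sqrt K.$$
By (c), the exponent $2/3$ in (7) cannot be improved when there are too many states to enumerate.

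### 4.4 Existing Estimators

The guarantee of Theorem 2 fails for the standard alternatives, even without noise.

**Proposition 4.** *In each case below, there are an embedding and a fixed loss in $\mathcal F(1,0)$ with the stated error.*

*(a) Any method that observes only loss values at states has $\mathrm{Err}_T\ge1/3$ if $T\le K/2$.*

*(b) For $K=3$, update (6) with ST has $\mathrm{Err}_T\ge1/12$ for all $T$ and all step sizes.*

*(c) For odd $K$, update (6) with ZGR has $\mathrm{Err}_T\ge1/10$ for all $T\le K/(200\log K)$ and all constant step sizes. Here $d=1$ and the loss is linear.*

The proof is in Appendix D. On the same problems, MVE reaches any fixed accuracy in $O(\log K)$ passes.

## 5 CONCLUSION

For losses close to convex quadratics, the trade-off that governs optimization is one-sided bias plus the step size times a weighted second moment. An annealed MVE($\tau$) controls both without dependence on the dimension. In the ranges of Theorem 3, loss values, memory and adaptive sampling improve its worst-case convergence term by at most a constant, and its error floor by at most a logarithmic factor.

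The global guarantee concerns a directly parameterized variable. For several variables it is coordinate-wise, and for neural encoders we prove only the bias and variance bounds of Corollary 1. The schedule requires bounds on $\kappa$ and $\delta$. Parts (b) and (c) of Theorem 3 do not cover methods that evaluate the loss at relaxed states. We have not tested the schedule experimentally.

## References

W. O. Alltop. Complex sequences with low periodic correlations. *IEEE Trans. Inf. Theory*, 1980.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

N. Chatterji, A. Pacchiano, and P. Bartlett. Online learning with kernel losses. In *ICML*, 2019.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

D. He and L. Wu. Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786, 2026.

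J. D. Hooper and A. Shekhovtsov. Generalized and optimal straight-through estimators. In *AISTATS*, 2026.

M. Jankowiak and F. Obermeyer. Pathwise derivatives beyond the reparameterization trick. In *ICML*, 2018.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NeurIPS*, 2014.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. In *ICML*, 2020.

J.-R. Li and J. White. Low rank solution of Lyapunov equations. *SIAM J. Matrix Anal. Appl.*, 2002.

L. Liu, C. Dong, X. Liu, B. Yu, and J. Gao. Bridging discrete and backpropagation: Straight-through and beyond. In *NeurIPS*, 2023.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

A. Shekhovtsov. Cold analysis of Rao-Blackwellized straight-through Gumbel-softmax gradient estimator. In *ICML*, 2023.

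A. Shekhovtsov and V. Yanush. Reintroducing straight-through estimators as principled methods for stochastic binary networks. In *GCPR*, 2021.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood-Paley Theory*. Princeton University Press, 1970.

D. Wang and T. D. Bui. Beyond ReinMax: Low-variance gradient estimators for discrete latent variables. arXiv:2603.08257, 2026.

P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, and J. Xin. Understanding straight-through estimator in training activation quantized neural nets. In *ICLR*, 2019.

## A PROOFS: BIAS AND VARIANCE

We use an orthonormal basis in which $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. The coordinates of $z_y$ are then uncorrelated, and (4) reads
$$(B_y)_{ij}=\frac{z_{y,i}z_{y,j}}{1+\tau(\lambda_i+\lambda_j)}.\tag{8}$$

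*Proof of Proposition 1.* Write $S_y(x)=\phi(y)+c(x)$ with $\mathbb E[c(x)]=0$. Up to a constant, (2) becomes $\mathbb E\|c(x)\|^2+\frac\tau2\|B\|_F^2$, where
$$B=z_yz_y^\top-\bar\phi\bar\phi^\top-\mathbb E[z_xc(x)^\top+c(x)z_x^\top].$$
This objective is strictly convex in $c$. Its stationarity condition is $c(x)=\tau Bz_x$, which has mean zero and so meets the constraint. Substitution gives
$$B+\tau(VB+BV)=z_yz_y^\top-\bar\phi\bar\phi^\top.$$
Dropping $\bar\phi\bar\phi^\top$ and replacing $\phi(y)$ by $z_y$ changes all columns of $S(x)$ by the same vector. □

*Proof of Theorem 1.* Let $\tau>0$, since (5) is trivial otherwise. We bound the left side by a maximal function, and control that by square functions in the manner of Stein (1970).

Put $\nu_i=\lambda_i+1/\tau$ and $\psi(u)=e^{u/2}/(1+e^u)$. Define
$$h_y(u)=\sum_i\frac{e^{u/2}a_iz_{y,i}}{\nu_i+e^u}=\sum_i\frac{a_iz_{y,i}}{\sqrt{\nu_i}}\,\psi(u-\log\nu_i).$$
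By (8) and $\|z_y\|\le1$,
$$\mathbb E_x\langle a,\tau B_yz_x\rangle^2=\sum_j\lambda_j(\tau B_ya)_j^2=\sum_{j:\lambda_j>0}z_{y,j}^2\,h_y(\log\lambda_j)^2\le\sup_uh_y(u)^2.$$
The function $h_y$ vanishes at $\pm\infty$. Integrating $(h_y^2)'$ from both ends gives $\sup h_y^2\le\int|h_yh_y'|$.

Next, $\psi^2$ is the logistic density and $\psi'(u)=-\frac12\tanh(u/2)\psi(u)$. Under this density $\tanh(u/2)$ is uniform on $[-1,1]$. Hence $\int\psi^2=1$ and $\int(\psi')^2=1/12$. Since the $z_{y,i}$ are uncorrelated,
$$\mathbb E_y\int h_y^2=\sum_i\frac{a_i^2\lambda_i}{\nu_i}\le\|a\|^2,\qquad\mathbb E_y\int(h_y')^2\le\frac{\|a\|^2}{12}.$$
Cauchy–Schwarz yields (5).

Finally, the cross term in $\mathbb E\langle a,s\rangle^2$ vanishes because $\mathbb Ez_x=0$. Thus $\mathbb E\langle a,s\rangle^2\le(\frac14+\frac1{\sqrt{12}})\|a\|^2\le\frac9{16}\|a\|^2$. □

For a $\delta$-quadratic loss, we decompose the gradient as
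$$g=a+Hz_x+\xi_x,\qquad a=\nabla q(\bar\phi),\qquad\xi_x=\nabla r(\phi(x)).\tag{9}$$

**Lemma A.1.** *For every $y$, the following hold.*

*(i) $B_y\succeq0$, $\operatorname{tr}B_y\le1$, and $\mathbb E_yB_y\preceq I/(4+2\tau)$.*

*(ii) $\mathbb E_x\|\tau B_yz_x\|^2\le\tau/8$, and hence $\mathbb E_x\|s(x,y)\|^2\le1+\tau/8$.*

*(iii) The bias $b(y)=\mathbb E_x[\hat\ell(y)]-\mathcal L(y)$ equals*
$$-q(\bar\phi)-\tfrac12\operatorname{tr}(HB_y)-r(y)+\langle\mathbb E_x\xi_x,z_y\rangle+\mathbb E_x\langle\xi_x,\tau B_yz_x\rangle.\tag{10}$$

*Proof.* (i) Formula (8) gives
$$B_y=\int_0^\infty e^{-u}\,e^{-u\tau V}z_yz_y^\top e^{-u\tau V}\,du\succeq0$$
and $\operatorname{tr}B_y\le\|z_y\|^2$. It also gives $\mathbb E_yB_y=V(I+2\tau V)^{-1}$, and we have $V\preceq I/4$.

(ii) By symmetry in $i,j$ and the inequality $u/(1+u)^2\le1/4$,
$$\mathbb E_x\|\tau B_yz_x\|^2=\frac\tau2\sum_{i,j}\frac{\tau(\lambda_i+\lambda_j)\,z_{y,i}^2z_{y,j}^2}{(1+\tau(\lambda_i+\lambda_j))^2}\le\frac\tau8.$$

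(iii) We have $\mathbb E_x\langle a+Hz_x,s\rangle=\langle a,z_y\rangle+\tau\operatorname{tr}(HB_yV)$. By (4), the last term is $\frac12z_y^\top Hz_y-\frac12\operatorname{tr}(HB_y)$. The sum is therefore $q(y)-q(\bar\phi)-\frac12\operatorname{tr}(HB_y)$. Add $\mathbb E_x\langle\xi_x,s\rangle$ and subtract $q(y)+r(y)$. □

*Proof of Corollary 1.* For $\ell\in\mathbb R^K$ and a unit vector $v$, the number $\ell^\top J^\pi_\eta v$ is the covariance of $\ell(y)$ and $\langle v,\nabla\log\pi_y\rangle$. Therefore
$$\|\ell^\top J^\pi_\eta\|^2\le\|F\|\,\mathbb V_y[\ell(y)].$$
We apply this to $\hat\ell$ and to $b$.

**Second moment.** We have $|\langle Hz_x,s\rangle|\le\|Hs\|$. By Theorem 1 and Lemma A.1(ii), the three terms of (9) contribute at most $\frac34$, $\frac34\|H\|_F$ and $\delta\sqrt{1+\tau/8}$ to the $L^2$ norm of $\hat\ell(y)$.

**Bias.** We bound the standard deviation of each nonconstant term in (10). Let $\tilde H_{ij}=H_{ij}/(1+\tau(\lambda_i+\lambda_j))$. Then $\operatorname{tr}(HB_y)=z_y^\top\tilde Hz_y$, whose second moment is at most
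$$\mathbb E\|\tilde Hz_y\|^2=\tfrac12\sum_{i,j}(\lambda_i+\lambda_j)\tilde H_{ij}^2\le\frac{\|H\|_F^2}{8\tau}.$$
The next two terms each have range at most $\delta$, hence standard deviation at most $\delta/2$.

For the last term, Bessel's inequality lets us write $\mathbb E[\xi_{x,i}z_{x,j}]=\sqrt{\lambda_j}\,C_{ij}$ with $\|C\|_F\le\delta$. The term equals
$$\sum_jz_{y,j}\sum_i\frac{\tau\sqrt{\lambda_j}\,C_{ij}z_{y,i}}{1+\tau(\lambda_i+\lambda_j)}.$$
By Cauchy–Schwarz in $j$, its second moment is at most
$$\sum_{i,j}\frac{\tau^2\lambda_i\lambda_jC_{ij}^2}{(1+\tau(\lambda_i+\lambda_j))^2}\le\frac{\delta^2}4.$$
Adding the four standard deviations proves the claim. □

*Proof of Proposition 2.* Let $A=\frac12I+\tau V$ and let $W$ solve $AW+WA=gz_x^\top$. By (8), $\hat\ell(y)=\langle g,z_y\rangle+\tau z_y^\top Wz_y$ and $\|W\|_F\le\|g\|$.

For shifts $\rho_j>0$, set $Q_0=I$, $R_j=(A+\rho_jI)^{-1}Q_{j-1}$ and $Q_j=Q_{j-1}-2\rho_jR_j$. Apply the identity
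$$\frac1{u+v}=\frac{2\rho}{(u+\rho)(v+\rho)}+\frac{(u-\rho)(v-\rho)}{(u+\rho)(v+\rho)}\cdot\frac1{u+v}$$
repeatedly to pairs of eigenvalues of $A$. This gives
$$W=\sum_{j\le J}2\rho_j(R_jg)(R_jz_x)^\top+Q_JWQ_J.$$
The spectrum of $A$ lies in $[\frac12,\frac12+\frac\tau4]$. Cycle through the powers of two in this interval. Every eigenvalue is within a factor two of some shift, so each cycle divides $\|Q_J\|$ by at least three. Dropping the remainder changes $\hat\ell(y)$ by at most $\tau\|Q_J\|^2\|g\|$.

Each shift needs two solves. In the one-hot case, $V$ is diagonal plus rank one, so a solve takes $O(K)$ operations by the Sherman–Morrison formula. So does forming the inner products of a vector with all $z_y$. □

## B PROOFS: GLOBAL CONVERGENCE

*Proof of Proposition 3.* Define
$$\Psi_t(\alpha)=-\frac1\alpha\log\Big(\frac1K\sum_ye^{-\alpha\sum_{i\le t}\hat\ell_i(y)}\Big).$$
Since $e^{-u}\le1-u+u^2$ for $u\ge-1$,
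$$\Psi_t(\alpha_t)-\Psi_{t-1}(\alpha_t)\ge\langle\pi_t,\hat\ell_t\rangle-\alpha_t\langle\pi_t,\hat\ell_t^2\rangle.$$
By the power mean inequality, $\Psi_{t-1}$ is nonincreasing in $\alpha$, so $\Psi_{t-1}(\alpha_t)\ge\Psi_{t-1}(\alpha_{t-1})$. Also $\Psi_0=0$, and $\Psi_T(\alpha_T)\le\sum_t\hat\ell_t(y)+\log K/\alpha_T$ for every $y$. Summing over $t$ gives
$$\sum_t\big(\langle\pi_t,\hat\ell_t\rangle-\hat\ell_t(y)\big)\le\frac{\log K}{\alpha_T}+\sum_t\alpha_t\langle\pi_t,\hat\ell_t^2\rangle.$$
Condition on the past and on the current loss and embedding. The $t$-th term on the left then has mean at least $\langle\pi_t,\mathcal L_t\rangle-\mathcal L_t(y)-\mathbb B_t$. Taking expectations completes the proof. □

*Proof of Theorem 2.* Fix a round and drop the index $t$.

**Range.** By Lemma A.1(i), $|\hat\ell(y)|\le2(1+\tau)\le1/\alpha$. Thus Proposition 3 applies.

**Second moment.** We have $z_x^\top Hz_x=\langle\nabla q(\phi(x))-\nabla q(\bar\phi),z_x\rangle\le2$. Since $H\succeq0$, Cauchy–Schwarz gives $\langle Hz_x,s\rangle^2\le2s^\top Hs$. By (9), Theorem 1 and Lemma A.1(ii),
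$$\mathbb M\le3\Big(\tfrac9{16}+\tfrac98\kappa+\delta^2(1+\tau/8)\Big)\le5(1+\kappa)+\delta^2\tau.$$
As $\alpha\tau\le\frac12$ and $\delta\le1$, this yields $\alpha\mathbb M\le5\alpha(1+\kappa)+\delta/2$.

**One-sided bias.** In (10), the term $-\frac12\operatorname{tr}(HB_y)$ is nonpositive and has mean at least $-\kappa/(8+4\tau)$, by Lemma A.1(i). The next two terms each have range at most $\delta$. The last has magnitude at most $\delta\sqrt{\tau/8}$, by Lemma A.1(ii). Hence
$$\mathbb B\le\frac\kappa{8+4\tau}+2\delta+\delta\sqrt\tau.$$

**Schedule.** The choice of $\tau$ gives
$$\frac\kappa{8+4\tau}\le\frac{\alpha\kappa}2+\frac14\kappa^{1/3}\delta^{2/3},\qquad\delta\sqrt\tau\le\kappa^{1/3}\delta^{2/3}.$$
Therefore $\mathbb B+\alpha\mathbb M\le6\alpha(1+\kappa)+3\delta+2\kappa^{1/3}\delta^{2/3}$.

If $\alpha_T<\frac12$, then $\log K/(\alpha_TT)$ and $\frac{6(1+\kappa)}T\sum_t\alpha_t$ are each at most $\sqrt{12(1+\kappa)\log K/T}$. Since $2\sqrt{12}<7$, this proves (7). If $\alpha_T=\frac12$, the right side of (7) exceeds 2, while $\mathrm{Err}_T\le2$ always holds. □

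## C PROOFS: LOWER BOUNDS

### C.1 Theorem 3(a)

Let $v$ be the unit vector joining two states at distance one. Take $\mathcal L_t(\phi)=\sigma_t\langle v,\phi\rangle$, where the $\sigma_t$ are i.i.d. signs with mean either $\gamma$ or $-\gamma$, and $\gamma=1/(4\sqrt T)$.

For every state, the excess losses under the two hypotheses sum to $\gamma$. The KL divergence between the two sign sequences is $T\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The expected excess loss is thus at least $\gamma/4$ under one hypothesis. □

### C.2 Theorem 3(b)

We hide a rank-one change of the Hessian in one of $m=\lfloor\kappa\rfloor$ blocks. Truncated likelihood ratios for adaptive queries to a spiked matrix were used earlier by Simchowitz et al. (2018). All $o(1)$ terms below are uniform as $T\to\infty$.

Choose a prime $p\in[N^{1/5},2N^{1/5}]$ and set
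$$n=\lceil16T/m\rceil,\qquad n_0=\lceil n/p\rceil,\qquad\sigma^2=\frac1{300p},\qquad\epsilon^2=\frac{\log p}{28800\,n}.$$
For large $T$, the assumptions imply that $p$ is odd, $mp^2\le K$, $n\ge16\sqrt T\ge p$, $2p\epsilon\le1$ and $Te^{-p}=o(1)$.

**Embedding.** Let $U\subset\mathbb C^p=\mathbb R^{2p}$ consist of the $p^2$ unit vectors
$$p^{-1/2}\big(e^{2\pi i(k_1l^2+k_2l)/p}\big)_{l\in\mathbb Z_p},\qquad k_1,k_2\in\mathbb Z_p.$$
Quadratic Gauss sums have modulus $\sqrt p$, so distinct $u,u'\in U$ satisfy $|\langle u,u'\rangle|\le p^{-1/2}$ (Alltop, 1980).

The states are pairs $(j,u)\in[m]\times U$. Represent $(j,u)$ by the vector $v\in(\mathbb R^{1+2p})^m$ that equals $(1,u)$ in block $j$ and zero elsewhere. Then $\phi=v/2$ has diameter at most one. We write $v_j=(v_{j,0},v_j')$ for block $j$, and $e_0$ for the first basis vector of $\mathbb R^{1+2p}$.

**Losses.** Let $\theta=(j^*,u^*)$ be a uniformly random hidden state. In each round, independently draw $w\sim\mathcal N(e_0,\sigma^2I)$ and $\zeta\sim\mathcal N(1,\sigma^2)$, conditioned on $\|w-e_0\|\le\frac14$ and $|\zeta-1|\le1$. Put
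$$f(v)=\frac12\sum_j\Big(\langle w,v_j\rangle^2+\zeta v_{j,0}^2+\epsilon\|v_j'\|^2\Big)-\frac\epsilon2\langle u^*,v_{j^*}'\rangle^2.$$
The Hessian of $f$ is positive semidefinite, with trace at most $5m$ and norm at most 4. Hence $\mathcal L(\phi)=f(2\phi)/20$ lies in $\mathcal F(\kappa,0)$.

By rotational symmetry of $w-e_0$, the sum over $j$ has the same mean at every state. Every state other than $\theta$ therefore has excess loss at least $\epsilon(1-1/p)/40\ge\epsilon/80$. Since $\epsilon$ is of order $\sqrt{\kappa\log N/T}$, it suffices to show that any learner outputs $\theta$ with probability at most $\frac12$.

**Reduction to Gaussian observations.** The value $f(v)=\frac12\langle v,\nabla f(v)\rangle$ is determined by the gradient. At a query $(j,u)$, the gradient vanishes outside block $j$. In that block it equals
$$\omega w+\zeta e_0+(0,\epsilon u)+(0,\mu_\theta),$$
where
$$\omega=\langle w,(1,u)\rangle,\qquad\mu_\theta=-\epsilon[\![j{=}j^*]\!]\langle u,u^*\rangle u^*.$$
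By Gaussian concentration, removing the conditioning on $w$ and $\zeta$ changes the law of the transcript by $O(Te^{-p})$ in total variation.

After its removal, $\omega\sim\mathcal N(1,2\sigma^2)$. Given $\omega$, the vector $\omega w+\zeta e_0$ is Gaussian with a mean independent of $\theta$. Its covariance is $\sigma^2(\omega^2P+e_0e_0^\top)$, where $P$ projects onto $(1,u)^\perp$. The angle between $e_0$ and $(1,u)$ is $45^\circ$, so
$$P+e_0e_0^\top\succeq(1-1/\sqrt2)I\succeq I/4.$$
When $\omega\ge\frac12$, the covariance thus dominates $\sigma_0^2I$, where $\sigma_0^2=\sigma^2/16=1/(4800p)$.

Consequently, the gradient can be simulated from an observation $Y\sim\mathcal N(\mu_\theta,\sigma_0^2I)$ by drawing $\omega$ and adding independent Gaussian noise. The simulation fails only if some $\omega<\frac12$, which has probability $O(Te^{-p})$. At a cost of $o(1)$, we may assume that the learner observes $Y$. Let $P_\theta$ be the law of its transcript and output, and let $P_0$ be the law when all means are zero.

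**Censoring.** Define $\tilde P_\theta$ by setting the mean to zero at queries to block $j^*$ beyond the $n$-th, and at queries to $\theta$ beyond the $n_0$-th. On every transcript, the censored means $\tilde\mu_{\theta,t}$ satisfy
$$\sigma_0^{-2}\sum_t\|\tilde\mu_{\theta,t}\|^2\le\sigma_0^{-2}\epsilon^2(n/p+n_0)\le14400\,\epsilon^2n=\tfrac12\log p.$$
For distinct $\theta,\theta'$ in one block, the means are multiples of distinct vectors in $U$. Cauchy–Schwarz then gives
$$\sigma_0^{-2}\sum_t\langle\tilde\mu_{\theta,t},\tilde\mu_{\theta',t}\rangle\le\frac{\log p}{2\sqrt p}.$$

Let $Z_\theta=d\tilde P_\theta/dP_0$. The product
$$Z_\theta Z_{\theta'}\exp\Big(-\sigma_0^{-2}\sum_t\langle\tilde\mu_{\theta,t},\tilde\mu_{\theta',t}\rangle\Big)$$
is the likelihood ratio for the means $\tilde\mu_{\theta,t}+\tilde\mu_{\theta',t}$, so it has $P_0$-expectation one. Writing $\bar Z_j$ for the average of $Z_\theta$ over block $j$, we obtain
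$$\mathbb E_0Z_\theta^2\le\sqrt p,\qquad\mathbb E_0\bar Z_j^2\le p^{-3/2}+e^{\log p/(2\sqrt p)}=1+o(1).\tag{11}$$

**Probability of success.** Let $A_\theta$ be the event that $\theta$ is the output, or is queried more than $n_0$ times among the first $n$ queries to its block. Let $D_j$ be the event that block $j$ is queried more than $n$ times. The laws $P_\theta$ and $\tilde P_\theta$ agree outside $A_\theta\cup D_{j^*}$. Hence
$$P_\theta(\text{output}=\theta)\le\tilde P_\theta(A_\theta)+\tilde P_\theta(D_{j^*}).$$

On any transcript, $A_\theta$ holds for at most $p+1$ states in each block. By Cauchy–Schwarz and (11), the average of $\tilde P_\theta(A_\theta)$ over $\theta$ is at most $p^{1/4}\sqrt{(p+1)/p^2}=o(1)$.

Similarly, $D_j$ holds for at most $m/16$ blocks. By (11), $\mathbb E_0|\bar Z_j-1|=o(1)$. The average of $\tilde P_\theta(D_{j^*})$ is therefore at most $\frac1{16}+o(1)$. For large $T$, the probability of success is below $\frac12$. □

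### C.3 Theorem 3(c)

Nearly orthogonal vectors are a known source of hard misspecified problems (Du et al., 2020; Lattimore et al., 2020). Here we must hide gradients as well as values, and the trace bound limits the dimension.

Assume $\delta>0$ and let $M=4T$. We use $M$ unit vectors $u$ at mutual distance at least one, embedded as $\phi=u/2$, and losses $\mathcal L(\phi)=f_\theta(2\phi)$ with a uniformly random hidden vector $\theta$.

Suppose that the value and gradient at each $u\ne\theta$ do not depend on $\theta$. A learner given these answers queries or outputs at most $T+1$ states. It therefore finds $\theta$ with probability at most $(T+1)/M\le\frac12$, and its expected excess loss is at least half the gap between $\theta$ and the other states.

Fix a smooth radial function $\chi$ that equals one near the origin and vanishes outside radius $\frac13$. Its value and gradient are bounded independently of the dimension.

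**The term $\delta$.** Take orthonormal vectors and $f_\theta(v)=-c\delta\chi(v-\theta)$. For a small constant $c$, the loss is in $\mathcal F(0,\delta)$ and the gap is $c\delta$. This also covers the second term if $\kappa<100\delta\log M$, since that term is then $O(\delta)$.

**The term $(\kappa\delta^2/\log T)^{1/3}$.** Let $\kappa\ge100\delta\log M$, and set
$$k=\big\lceil(\kappa/\delta)^{2/3}\log^{1/3}M\big\rceil,\qquad\mu=\sqrt{5\log M/k}\le\tfrac12.$$
By Hoeffding's inequality and a union bound, there are $M$ vectors in $\{\pm k^{-1/2}\}^k$ with pairwise inner products at most $\mu$ in magnitude.

Let $l_u$ be the first-order Taylor polynomial of $\frac\epsilon2\langle\theta,v\rangle^2$ at $u$. Define
$$f_\theta(v)=\epsilon\|v\|^2-\frac\epsilon2\langle\theta,v\rangle^2+\sum_{u\ne\theta}\chi(v-u)\,l_u(v).$$
At each $u\ne\theta$, the value is $\epsilon$ and the gradient is $2\epsilon u$. At $\theta$, the value is $\epsilon/2$.

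The first two terms form a convex quadratic with Hessian trace at most $2\epsilon k$, and its gradient has norm at most $2\epsilon$ on the unit ball. The terms of the sum have disjoint supports, on which $|l_u|\le\epsilon\mu$ and $\|\nabla l_u\|\le\epsilon\mu$. The gradient of the sum is therefore $O(\epsilon\mu)$. It follows that $\mathcal L\in\mathcal F(\kappa,\delta)$ for
$$\epsilon=c\min\{1,\ \kappa/k,\ \delta/\mu\}$$
with a small universal $c$. Both $\kappa/k$ and $\delta/\mu$ are of order $(\kappa\delta^2/\log M)^{1/3}$, which proves the claim. □

## D PROOFS: EXISTING ESTIMATORS

*Proof of Proposition 4.* **Values only.** Take $\phi(y)=e_y/\sqrt2$ and $\mathcal L(\phi)=-\phi_\theta$ for a uniformly random $\theta$. All observed values are zero until $\theta$ is queried. This happens within $T\le K/2$ rounds with probability at most $\frac12$. For some $\theta$, the error is thus at least $1/(2\sqrt2)>\frac13$.

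**ST.** Take the embedding $\{-\frac12,0,\frac12\}$ and $\mathcal L(\phi)=\phi^2/2$. By (1), the logits are always affine in $\phi$. The probability of $0$ is then the geometric mean of the other two, so it is at most $\frac13$. Each round has expected excess loss at least $\frac23\cdot\frac18=\frac1{12}$.

**ZGR.** Let $K=2M+1$. Place $M$ states in $[0,0.1]$, $M$ states in $[0.5,0.6]$ and one state at $1$, and take $\mathcal L(\phi)=-\phi$. Every round that misses the state at $1$ costs at least $0.4$. With step size $\alpha$, the logit of $y$ increases by
$$\tfrac\alpha2z_y\big(1+[\![y{=}x]\!]/\pi_x\big).$$
The condition $1\le T\le K/(200\log K)$ implies $K>1000$.

Suppose $\alpha\le1/T$. Until the best state is drawn, its logit exceeds that of any undrawn state by at most $\alpha T/2\le\frac12$. At least $K/2$ states remain undrawn, so its probability is at most $4/K$. It is never drawn with probability at least $1-4T/K\ge0.9$.

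Suppose $\alpha>1/T$. With probability at least $0.45$, the first sample $x$ is in the middle group. Initially $\bar\phi\le0.4$, so $z_x\ge0.1$ and the logit of $x$ rises by at least $\alpha K/20$. The other logits rise by at most $\alpha/2$. While $x$ is redrawn and $\pi_x\ge\frac12$, its lead falls by at most $2\alpha$ per round. The lead therefore stays at least
$$\alpha(K/20-2T)\ge\frac K{40T}\ge5\log K,$$
which keeps $1-\pi_x\le K^{-4}$. The same suboptimal state is drawn in all rounds with probability at least $0.45(1-TK^{-4})\ge0.4$.

In both cases $\mathrm{Err}_T\ge0.16$. □
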